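# Convergence and Equidistribution of the Precoder in the Iterative Geometric Mean Decomposition Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This correspondence studies the matrices generated by the iterative geometric mean decomposition (IGMD) algorithm of Chen and Yang. We consider its arithmetic, geometric and harmonic mean constructions, for channels whose $K$ positive singular values are not all equal. The diagonal of the triangular factor is known to converge. We show that convergence of the precoder depends on a phase that each $2\times2$ singular value decomposition leaves unspecified. If the last entries of the right singular vectors are made positive, the precoder never converges. If the first entries are made positive, all three factors converge for almost every square or tall Rayleigh fading channel under QR initialization. A guarded version of this rule converges geometrically for every channel and initialization. For $K\ge3$ and independent uniform phases, the precoder, up to column phases, equidistributes over all geometric mean decompositions from every initialization if and only if the singular values are not paired reciprocally about their geometric mean.

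## I. Introduction

Closed-loop multiple-input-multiple-output (MIMO) systems use channel knowledge to design the precoder and the equalizer together. One such design rests on the geometric mean decomposition (GMD) $H=QRS^{\mathrm H}$, in which $Q$ and $S$ are semi-unitary and $R$ is upper triangular [1]–[3]. Every diagonal entry of $R$ equals the geometric mean $\bar\sigma$ of the $K$ positive singular values. The precoder $S$ and the feedback taps in $R$ then create $K$ identical subchannels.

To avoid computing a $K$th root, Chen and Yang [4] introduced the IGMD, which repeatedly averages adjacent diagonal entries of $R$ by $2\times2$ unitary transformations. A journal version appeared as [5]; we follow the formulation in [4]. The convergence proof in [4] concerns the diagonal of $R$. However, a complex channel has a continuum of GMDs, so convergence of the diagonal does not determine what happens to the factors.

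In this correspondence, we ask *which GMD, if any, the IGMD computes*. The answer depends on the relative phase of the two singular vectors used at each stage, which has no effect on the diagonal. For the three constructions of [4], and singular values that are not all equal, we prove the following.

1. The precoder can converge only if the phases tend to zero (Proposition 1).
2. A guarded zero-phase rule makes $Q$, $R$ and $S$ converge geometrically. Under QR initialization, the guard is unnecessary for almost every complex channel (Proposition 2).
3. For $K\ge3$, independent uniform phases almost surely make *every* GMD an accumulation point, up to column phases. This holds from every initialization exactly when the singular values are not reciprocally paired (Proposition 3).
4. For $K=3$, $\sigma_2\ne\bar\sigma$, a real initial $R$ and constant phase $\pi$, the iterates approach a Poncelet polygon (Proposition 4).

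Several related ideas are known. Restrictions on rotation angles are classical for the cyclic Jacobi method [6]. The set of unitary matrices producing a prescribed diagonal is connected; Tam [7] reviews this fact and proves path lifting, also for the diagonal of the QR factor. Those paths are not restricted to the moves of the IGMD. Our use of circle actions to obtain ergodicity follows the idea of Goldman's twist flows [8], and torus actions are used in [9] to sample tight frames. To our knowledge, the limiting behaviour of the IGMD factors has not been determined before.

*Notations:* Capital letters denote matrices and bold letters denote vectors. We write $X^{\mathrm T}$, $X^{\mathrm H}$ and $\bar X$ for the transpose, conjugate transpose and entrywise conjugate. The $k$th column of $S$ is $\mathbf s_k$, and $b_k=R_{k,k+1}$. A superscript $[\ell]$ marks the end of iteration $\ell$. A $2\times2$ matrix used at stage $k$ acts on the indices $k,k+1$. Arithmetic is exact, and implied constants may depend on the channel, the initialization and fixed parameters.

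## II. The IGMD Algorithm and Its Free Phase

**Initialization:** The algorithm starts from any decomposition $H=QRS^{\mathrm H}$ in which $R$ is a $K\times K$ upper triangular matrix with positive diagonal, $K\ge2$. By restricting to the row and column spaces and scaling, we may assume in the analysis that $H$ is $K\times K$ and $\bar\sigma=1$. Let $\sigma_1\ge\dots\ge\sigma_K$ be the singular values, $\kappa=\sigma_1/\sigma_K$ and $A=H^{\mathrm H}H$. **We assume $A\ne I$ throughout**, since otherwise every initialization is already a GMD.

The relations $R^{\mathrm H}R=S^{\mathrm H}AS$ and $Q=HSR^{-1}$ make $R$ and $Q$ smooth, hence Lipschitz, functions of the unitary matrix $S$. Replacing $S$ by $S\Lambda$, with $\Lambda$ diagonal and unitary, replaces $R$ by $\Lambda^{\mathrm H}R\Lambda$. The class $[S]$ of $S$ modulo such column phases is called a *flag*. Set
$$h_k=\log(R_{11}\cdots R_{kk}),\qquad \mathcal Z=\{[S]:h_1=\dots=h_{K-1}=0\}.$$
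Thus $\mathcal Z$ is the set of all GMDs, up to column phases. A flag is *regular* if all $b_k\neq0$, and $\mathcal Z^\circ$ denotes the regular part of $\mathcal Z$.

**Iteration:** An iteration consists of the stages $k=1,\dots,K-1$. Stage $k$ computes a singular value decomposition (SVD)
$$B=R_{k:k+1,k:k+1}=\begin{bmatrix}x&b\\0&y\end{bmatrix}=U\,\mathrm{diag}\{\gamma_1,\gamma_2\}V^{\mathrm H},\qquad\gamma_1\ge\gamma_2 .$$
Let $\Omega=\Omega(x,y)$ be the arithmetic, geometric or harmonic mean, with one choice fixed throughout. Define
$$c=\sqrt{\frac{\Omega^2-\gamma_2^2}{\gamma_1^2-\gamma_2^2}},\quad s=\sqrt{1-c^2},\quad
\Phi_{\mathrm L}=\frac1\Omega\begin{bmatrix}c\gamma_1&s\gamma_2\\-s\gamma_2&c\gamma_1\end{bmatrix},\quad
\Phi_{\mathrm R}=\begin{bmatrix}c&-s\\s&c\end{bmatrix}.$$
If $\gamma_1=\gamma_2$, we take $c=s=1/\sqrt2$. With $\Theta_{\mathrm L}=\Phi_{\mathrm L}U^{\mathrm H}$ and $\Theta_{\mathrm R}=V\Phi_{\mathrm R}$, the update is
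$$R\leftarrow\Theta_{\mathrm L}R\,\Theta_{\mathrm R},\qquad Q\leftarrow Q\,\Theta_{\mathrm L}^{\mathrm H},\qquad S\leftarrow S\,\Theta_{\mathrm R}.$$
The new block has diagonal $(\Omega,xy/\Omega)$ and off-diagonal entry
$$-\sqrt{|b|^2+\Delta},\qquad \Delta=x^2+y^2-\Omega^2-(xy/\Omega)^2\ge0.\tag{1}$$

**The free phase:** Suppose $b\neq0$ and put $u=b/|b|$. Up to a common phase, which does not affect the flag, the possible matrices $V$ are
$$V=V_0\begin{bmatrix}1&0\\0&e^{i\phi}\end{bmatrix},\qquad V_0=\begin{bmatrix}\alpha&\beta\\\bar u\beta&-\bar u\alpha\end{bmatrix},\tag{2}$$
where $\alpha,\beta>0$, $\alpha^2+\beta^2=1$, and
$$x^2=\alpha^2\gamma_1^2+\beta^2\gamma_2^2,\qquad x|b|=\alpha\beta(\gamma_1^2-\gamma_2^2).\tag{3}$$
We call $\phi$ the *phase* of the stage. Making the first row of $V$ positive gives $\phi=0$, and making the last row positive gives $\phi=\pi$. For $b=0$ we use (2) with $u=1$, taking $(\alpha,\beta)=(1,0)$ if $x\ge y$ and $(0,1)$ otherwise.

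From now on, fix any $\rho$ with $\cos^2(\pi/K)<\rho<1$, and put $\eta=1/(2\kappa^2)$.

**Lemma 1.** *Whatever the phases, $R_{kk}=1+O(\rho^\ell)$ throughout iteration $\ell$. The square of every entry of $\Phi_{\mathrm L}$ and $\Phi_{\mathrm R}$ is at least $\eta$.*

*Proof.* The diagonal evolves independently of the other entries. It converges to $(1,\dots,1)$ because its sum is a continuous strict Lyapunov function with compact sublevel sets [4, Prop. 1]. With $h_0=h_K=0$, stage $k$ replaces $h_k$ by $(h_{k-1}+h_{k+1})/2+O(\|h\|^2)$. The linearized iteration is therefore the Gauss–Seidel method for the tridiagonal matrix $(-1,2,-1)$ of order $K-1$, whose iteration matrix has spectral radius $\cos^2(\pi/K)$. In a suitable norm, an iteration thus contracts by the factor $\rho$ near $h=0$.

For the second claim we may assume $\gamma_1>\gamma_2$. Since $xy=\gamma_1\gamma_2$ and $x+y\le\gamma_1+\gamma_2$, the number $\Omega$ lies between the harmonic and arithmetic means of $\gamma_1,\gamma_2$. This gives $s^2\ge1/2$ and $c^2\ge2\gamma_2^2/(\gamma_1+\gamma_2)^2$. Also $\gamma_1/\gamma_2\le\kappa$, because $B$ and $B^{-1}$ are submatrices of $R$ and $R^{-1}$. The bounds follow. ∎

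**Proposition 1.** *Let $\Pi_k$ be the orthogonal projector onto $\mathrm{span}\{\mathbf s_1,\dots,\mathbf s_k\}$. If stage $k$ of iteration $\ell$ uses phase $\phi$, then*
$$\big\|\Pi_k^{[\ell]}-\Pi_k^{[\ell-1]}\big\|_2\ge\sqrt\eta\,|\sin(\phi/2)|.$$
*Hence $[S^{[\ell]}]$ can converge only if the phases tend to $0$ modulo $2\pi$. In particular, it diverges for every channel and initialization when $\phi\equiv\pi$.*

*Proof.* Only stage $k$ changes $\Pi_k$, and the norm of the change is
$$|[\Theta_{\mathrm R}]_{21}|=|\beta c-e^{i\phi}\alpha s|\ge(\beta c+\alpha s)|\sin(\phi/2)|.$$
By Lemma 1, $\beta c+\alpha s\ge\sqrt\eta$. ∎

## III. Design of the Phase $\phi$

With $\phi=0$, a stage moves the flag only slightly once the diagonal is nearly constant, unless $b_k$ is small. We therefore need a way to move all $b_k$ away from zero.

Outside $B$, stage $k$ transforms $K-2$ *pairs*: $(R_{m,k},R_{m,k+1})$ for $m<k$, and $(R_{k,n},R_{k+1,n})$ for $n>k+1$. Let $(z_1,z_2)$ be a pair after multiplication by $V$ or $U^{\mathrm H}$, respectively, taken at $\phi=0$. Each of its two updated entries has the form $pz_1+qe^{\pm i\phi}z_2$, with $p,q$ real and $p^2,q^2\ge\eta$. Expanding the square, we find an angle $\phi_z$, common to both entries, such that
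$$|pz_1+qe^{\pm i\phi}z_2|^2\ge\eta\,\big(1-|\cos(\phi-\phi_z)|\big)\big(|z_1|^2+|z_2|^2\big).\tag{4}$$
For $0<\tau<\pi/2$, call $\phi$ *$\tau$-safe* if its distance modulo $\pi$ from each of the $K-2$ angles $\phi_z$ is at least $\tau$.

**Lemma 2.** *Let $\lambda=\sqrt{\eta(1-\cos\tau)}$. Suppose some entry of $R$ above the diagonal has modulus at least $a$. After $2K$ iterations with $\tau$-safe phases, every entry above the diagonal has modulus at least $\lambda^{2K^2}a$.*

*Proof.* By (1) and (4), a stage leaves each entry at least $\lambda$ times as large as before. It also makes each entry of a pair at least $\lambda$ times as large as its partner was. Any two horizontally or vertically adjacent positions above the diagonal form a pair once per iteration. Any two positions above the diagonal are joined by at most $2K$ such adjacencies. ∎

The hypothesis holds with a fixed $a>0$ near $\mathcal Z$, because on $\mathcal Z$
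$$\sum_{m<n}|R_{mn}|^2=\operatorname{tr}A-K>0.\tag{5}$$

**Guarded rule:** Fix any $\delta>0$. At the start of iteration $\ell$, test whether
$$\min_k|b_k|\ge\delta/\ell.\tag{6}$$
If so, use $\phi=0$ throughout the iteration. Otherwise use, at each stage, the first $\pi/(2K)$-safe angle among $0,\pi/K,\dots,(K-1)\pi/K$. Such an angle exists because each $\phi_z$ excludes at most one of these $K$ values. The rule leaves the sequence of diagonals unchanged and does not use $\bar\sigma$.

**Proposition 2.** *In each of the following cases, $Q^{[\ell]}$, $R^{[\ell]}$ and $S^{[\ell]}$ converge to the factors of a GMD, with error $O(\rho^\ell)$.*

*(a) The guarded rule is used, with any channel and any initialization. In this case only finitely many phases are nonzero.*

*(b) The rule $\phi\equiv0$ is used, with any initial diagonal and Lebesgue-almost every choice of the complex entries above it. In particular, convergence holds almost surely for a square or tall i.i.d. Rayleigh fading channel under QR initialization with any column ordering.*

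*Proof.* For $\phi=0$ and $b\ne0$, we have
$$\Theta_{\mathrm R}=J\begin{bmatrix}1&0\\0&-\bar u\end{bmatrix},\qquad J=\begin{bmatrix}\cos\theta&-u\sin\theta\\\bar u\sin\theta&\cos\theta\end{bmatrix},$$
where $\cos\theta=\alpha c+\beta s>0$ and $\sin\theta=\beta c-\alpha s$. By (3),
$$\Omega^2-x^2=(\gamma_1^2-\gamma_2^2)(\beta c+\alpha s)\sin\theta .$$
Since $\beta c+\alpha s\ge\alpha\beta$, it follows that
$$|\sin\theta|\le\frac{|\Omega^2-x^2|}{x|b|}=O\!\left(\frac{\rho^\ell}{|b|}\right).\tag{7}$$
Such a stage changes each $|R_{mn}|$ by $O(\rho^\ell/|b|)$.

We first show, for either rule, that passing (6) at one sufficiently large index $\ell_0$ implies convergence. Suppose (6) holds at some $\ell\ge\ell_0$. As long as all $|b_k|\ge\delta/(\ell+1)$, each stage changes them by $O(\ell\rho^\ell)$. For large $\ell_0$, the sum of $K-1$ such changes is below $\delta/\ell-\delta/(\ell+1)$. Hence (6) holds at $\ell+1$, and by induction at all later indices. The total change in $|b_k|$ is then $O(\ell_0\rho^{\ell_0})$, which is below $\delta/(2\ell_0)$ for large $\ell_0$. Thus the $|b_k|$ stay bounded away from zero, and $J=I+O(\rho^\ell)$.

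It remains to control $u$. Stage $k$ leaves $b_k$ real and negative. Before the next stage $k$, only stage $k+1$ and the next stage $k-1$ alter it. The former changes it by $O(\rho^\ell)$, since the first column of its $\Theta_{\mathrm R}$ is that of $J$. The latter does too, provided that its $\Theta_{\mathrm R}$ is $I+O(\rho^\ell)$. Induction on $k$ gives $u=-1+O(\rho^\ell)$ and $\Theta_{\mathrm R}=I+O(\rho^\ell)$ at every stage. So $S$ converges at the stated rate, and so do $R$ and $Q$.

(a) If (6) failed for all large $\ell$, then Lemma 2 and (5) would bound $\min_k|b_k|$ below by a positive constant, a contradiction. Thus (6) holds at arbitrarily large indices.

(b) Use $J$ in place of $\Theta_{\mathrm R}$, which gives the same flags as long as no stage meets $b=0$. With the initial diagonal fixed, each stage maps
$$b\mapsto\frac b{|b|}\sqrt{|b|^2+\Delta},$$
where $\Delta$ is independent of the off-diagonal entries. This map is injective and preserves area on $\mathbb C\setminus\{0\}$. The pairs are multiplied by unitary matrices that depend only on $B$. By Fubini's theorem, the whole stage is injective and volume preserving on the set $\{b\ne0\}$ in $\mathbb C^{K(K-1)/2}$. In particular, the initial data that ever meet $b=0$ form a null set.

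The Frobenius norm of $R$ is conserved, so initial data in a given ball remain in a fixed ball. Those that fail (6) at iteration $\ell$ therefore have volume $O(\ell^{-2})$. By the Borel–Cantelli lemma, almost all initial data pass (6) for all large $\ell$.

Finally, the triangular QR factor of a Rayleigh fading channel has a density, and there are only finitely many column orderings. ∎

## IV. The IGMD with Random Phases

Rotating columns $k,k+1$ of $S$ changes only $h_k$, and can do so to first order when $b_k\ne0$. Thus $h=(h_1,\dots,h_{K-1})$ is a submersion at regular flags, and $\mathcal Z^\circ$ is a manifold of dimension $K(K-1)-(K-1)=(K-1)^2$.

Let $\mu$ be the measure on $\mathcal Z^\circ$ obtained by dividing the unitarily invariant volume form by $dh_1\wedge\dots\wedge dh_{K-1}$. We show below that $\mu$ is finite, and we normalize it to mass one. It is then the law of a uniformly random precoder conditioned on being a GMD.

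Call the singular values *reciprocally paired* if $\sigma_j\sigma_{K+1-j}=\bar\sigma^2$ for all $j$. For $K\geq3$, such channels form a null set.

**Proposition 3.** *Let $K\ge3$, let the phases be independent and uniform on $[0,2\pi)$, and put $z_\ell=[S^{[\ell]}]$.*

*(a) If the singular values are not reciprocally paired, then for every initialization and every continuous function $f$ on the flags,*
$$\mathbb E f(z_\ell)\to\int f\,d\mu,\qquad \frac1L\sum_{\ell=1}^Lf(z_\ell)\to\int f\,d\mu\quad\text{almost surely}.$$
*Almost surely, the set of accumulation points of $(z_\ell)$ is all of $\mathcal Z$.*

*(b) If they are reciprocally paired, there is an initialization from which the iterates almost surely stay in a fixed proper closed subset of $\mathcal Z$.*

We first describe the stages on $\mathcal Z$. Let $X$ and $Y$ be the traceless parts of $iB^{\mathrm H}B$ and $iBB^{\mathrm H}$. For $b_k\ne0$, the *$k$th twist* is the flow
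$$S\mapsto Se^{tX},\qquad Q\mapsto Qe^{tY},\qquad R\mapsto e^{-tY}Re^{tX}.\tag{8}$$
It fixes $B$, since $YB=BX$. At points of $\mathcal Z$ with $b_k=0$ we have $B=I$, and we define the twist by (8) with $X=Y=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$.

On $\mathcal Z^\circ$, (7) shows that $V_0\Phi_{\mathrm R}$ is diagonal. By (2), a stage with phase $\phi$ therefore acts on flags as the twist with $t=-\phi/(\gamma_1^2-\gamma_2^2)$. In particular, phase zero acts as the identity.

**Lemma 3.** *The set $\mathcal Z^\circ$ is connected and dense in $\mathcal Z$.*

*Proof.* A twist by a small nonzero time makes both entries of every nonzero pair nonzero. By (5) and the adjacency argument of Lemma 2, finitely many arbitrarily small twists make any point of $\mathcal Z$ regular. This proves density.

Let $\mathcal Q$ be the set of complex lines $[\mathbf v]$ with $\mathbf v^{\mathrm H}(A-I)\mathbf v=0$ and $A\mathbf v\ne\mathbf v$. Diagonalizing the indefinite matrix $A-I$ shows that $\mathcal Q$ is a connected real-analytic manifold of dimension $2K-3$ that lies in no complex hyperplane. Hence, for $\mathbf w\ne0$, the subset $\mathcal Q_{\mathbf w}$ where $\mathbf w^{\mathrm H}\mathbf v\ne0$ is dense.

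This subset is also connected. In the chart $\mathbf w^{\mathrm H}\mathbf v=1$, completing squares reduces its equation to
$$\sum_{j\le m}\pm|\zeta_j|^2=g,\qquad g\in\{0,\ 1,\ \operatorname{Re}\zeta_{m+1}\}.$$
In each case the nonsingular solutions are homeomorphic to a product of odd-dimensional spheres and Euclidean spaces.

We prove by induction on $K$ that $\mathcal Z^\circ_{\mathbf w}=\{[S]\in\mathcal Z^\circ:\mathbf w^{\mathrm H}\mathbf s_1\ne0\}$ is nonempty and connected. For $K=2$ it is $\mathcal Q_{\mathbf w}$. For $K\ge3$, consider the projection $[S]\mapsto[\mathbf s_1]$ from $\mathcal Z^\circ$ to $\mathcal Q$. It is open, because $(h_2,\dots,h_{K-1})$ is a submersion with $\mathbf s_1$ held fixed.

For a unit vector $\mathbf v$ with $[\mathbf v]\in\mathcal Q$, let $A_{\mathbf v}$ be the Schur complement $A-A\mathbf v\mathbf v^{\mathrm H}A$ on $\mathbf v^\perp$. It has determinant one. The fibre over $[\mathbf v]$ consists of the regular GMD flags for $A_{\mathbf v}$ that satisfy
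$$b_1=(A\mathbf v-\mathbf v)^{\mathrm H}\mathbf s_2\ne0.$$
By induction it is nonempty and connected, unless $A_{\mathbf v}=I$, in which case it is empty.

If $A_{\mathbf v}=I$, then $R-I$ is supported in its first row, so $A-I$ has rank two and $\mathbf v$ lies in its range. These exceptional lines lie on a circle, which has codimension $2K-4\ge2$. Removing them does not disconnect $\mathcal Q_{\mathbf w}$. An open map with connected fibres and connected image has connected domain, which completes the induction. Finally, $\mathcal Z^\circ_{\mathbf w}$ is dense in $\mathcal Z^\circ$ because the projection is open. ∎

A *chain* is a finite sequence of twists, each beginning and ending in $\mathcal Z^\circ$.

**Lemma 4.** *Let $K\ge3$, and suppose the singular values are not reciprocally paired. Then any $z\in\mathcal Z^\circ$ is joined to any $z'\in\mathcal Z^\circ$ by a chain at which the map from the twist times to the endpoint is a submersion.*

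*Proof.* Being joined by a chain is an equivalence relation. Fix one class. For $1\le k\le K-2$, put
$$C_k=\frac{R_{k,k+2}}{b_kb_{k+1}},$$
which depends only on the flag.

Deleting the diagonal of $X$ only affects column phases. On flags in $\mathcal Z^\circ$, the $k$th twist is therefore generated by $\partial_kS=SX_k$, where
$$X_k=i\begin{bmatrix}0&b_k\\\bar b_k&0\end{bmatrix},\qquad
\partial_kR=RX_k-i\begin{bmatrix}|b_k|^2&b_k\\\bar b_k&-|b_k|^2\end{bmatrix}R.\tag{9}$$
Here the blocks are padded with zeros. In particular, $\partial_kb_k=-i|b_k|^2b_k$.

*Step 1: If $\operatorname{Re}C_k\ne1/2$ for all $k$ at a point, then the twist fields and their brackets span the tangent space there.*

Represent a vector field by the matrix function $W$ with $\dot S=SW$. The bracket is
$$\{X,W\}=XW-WX+\partial_XW-\partial_WX,$$
where $\partial_X$ denotes differentiation along the field. Let $W=\{X_k,X_{k+1}\}$ and $W'=\{X_{k+1},W\}$. Both are supported on the indices $k,k+1,k+2$. By (9), $W_{k,k+1}=\bar b_{k+1}R_{k,k+2}$, and
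$$W_{k,k+2}=-b_kb_{k+1},\qquad W'_{k,k+2}=i|b_{k+1}|^2(2C_k-1)\,W_{k,k+2}.$$
These two corner entries are linearly independent over $\mathbb R$.

If a field is supported on $k,\dots,n$ with $n>k$, its bracket with $X_n$ is supported on $k,\dots,n+1$, and the corner entry is multiplied by $-ib_n$. For each interval $k,\dots,n$ with $n\ge k+2$, we thus obtain two fields with independent corner entries. Together with the $X_k$, these are $(K-1)+2\binom{K-1}2=(K-1)^2$ fields. Examining the corners of the longest intervals first shows that they are independent modulo diagonal matrices.

*Step 2: If $\operatorname{Re}C_k\equiv1/2$ on the class for one $k$, then this holds for every $k$.*

For $k\le K-3$, put $D=R_{k,k+3}/(b_kb_{k+1}b_{k+2})-C_kC_{k+1}$. Equation (9) gives
$$\partial_{k+2}C_k=i|b_{k+2}|^2D,\qquad \partial_{k+2}D=-i|b_{k+2}|^2(2C_{k+1}-1)D,\tag{10}$$
$$\partial_{k+1}D=i(C_k-C_{k+1})\quad\text{wherever }D=0.\tag{11}$$
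Identities on a class may be differentiated along twists. By (10), $\operatorname{Re}C_k\equiv1/2$ implies first that $D$ is real, and then that $(2\operatorname{Re}C_{k+1}-1)D\equiv0$.

Suppose $\operatorname{Re}C_{k+1}\ne1/2$ at some point. Then $D$ vanishes on a short piece of the $(k+1)$th twist through that point, and (11) gives $C_{k+1}=C_k$, a contradiction. So the identity passes from $k$ to $k+1$. Reflecting $R$ in its antidiagonal carries twists to twists and reverses the order of the $C_k$, so the identity also passes from $k+1$ to $k$.

*Step 3: If $\operatorname{Re}C_k\equiv1/2$ on the class for all $k$, then the singular values are reciprocally paired.*

Every flag has representatives for which all $b_k$ are purely imaginary. For such representatives of flags in the class, consider the strictly upper triangular matrix $M=R\bar R-I$. Its first two superdiagonals vanish:
$$M_{k,k+1}=2\operatorname{Re}b_k=0,\qquad M_{k,k+2}=b_kb_{k+1}(2\operatorname{Re}C_k-1)=0.$$
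For imaginary $b_k$ we have $Y=\bar X$ in (8), so a twist acts by
$$M\mapsto e^{-t\bar X}Me^{t\bar X}.\tag{12}$$
The first superdiagonal of $M$ stays zero, so all $b_k$ stay imaginary.

Suppose some entry $M_{mn}$ is nonzero. Choose one with $n-m$ minimal over all these representatives, so that $n-m\ge3$. Under the $(n-1)$th twist, $M_{m,n-1}$ has derivative $M_{mn}\bar X_{n,n-1}\ne0$. This contradicts minimality. Hence $R^{-1}=\bar R$, and $R$ and $R^{-1}$ have the same singular values.

*Step 4: Conclusion.*

By Steps 2 and 3, none of the polynomials
$$g_k=|b_kb_{k+1}|^2(2\operatorname{Re}C_k-1)=|R_{k,k+2}|^2-|R_{k,k+2}-b_kb_{k+1}|^2$$
vanishes identically on the class. Suppose $g_1,\dots,g_{k-1}$ are nonzero at one point, and take a chain to a point where $g_k\ne0$. Each $g_j$ is analytic along a twist. We can therefore perturb the times one after another so that $g_1,\dots,g_{k-1}$ remain nonzero after each twist, and $g_k$ remains nonzero at the end. By induction, the class contains a point $z_0$ to which Step 1 applies.

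We now use Krener's theorem [10]: if smooth vector fields and their brackets span the tangent space at $z_0$, then some composition of their flows, applied to $z_0$, is a submersion in the times at some arbitrarily small times. Precede this chain by one from $z$ to $z_0$, and follow it by one ending at $z'$. Twists with fixed times are local diffeomorphisms, so the assertion holds for all $z,z'$ in the class. In particular every class is open. By Lemma 3, there is only one class. ∎

*Proof of Proposition 3.* Let $\mathsf P$ be the transition kernel of one iteration on the flags. By (1) and (4), a regular flag almost surely remains regular. Stage $k$ is continuous where $b_k\ne0$. By bounded convergence, $\mathsf P^nf$ is continuous at regular flags whenever $f$ is continuous.

Let $\mathcal C_r=\{[S]:\min_k|b_k|\ge r\}$, a compact set. A uniform phase fails to be $\tau$-safe with probability at most $2(K-2)\tau/\pi$. By Lemma 2 and (5), for each $\varepsilon>0$ there is $r>0$ such that
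$$\mathsf P^{2K}(z,\mathcal C_r)\ge1-\varepsilon\tag{13}$$
for all $z$ in a fixed neighbourhood of $\mathcal Z$.

*Invariance.* Under the unitarily invariant measure, given the projectors $\Pi_j$ with $j\ne k$, the projector $\Pi_k$ is uniform on a two-sphere. The twist with $t=-\phi/(\gamma_1^2-\gamma_2^2)$ rotates this sphere through the angle $\phi$, about an axis determined by the other projectors. It preserves both volume and $h$, and hence the density defining $\mu$. Averaging over $\phi$ gives $\mu\mathsf P=\mu$. Taking $\varepsilon=1/2$ in (13), we obtain
$$\mu(\mathcal Z^\circ)\le2\mu(\mathcal C_r\cap\mathcal Z)<\infty.$$
By Lemma 3, the support of $\mu$ is $\mathcal Z$.

*(a), starting on $\mathcal Z^\circ$.* Keep this $r$ and fix $z_*\in\mathcal Z^\circ$. Lemma 4 joins each $z\in\mathcal C_r\cap\mathcal Z$ to $z_*$ by a submersive chain. By the implicit function theorem, the same sequence of twist indices works near $z$. Compactness and padding with zero phases give a single number $n_0$ of iterations that works for all such $z$. The passage from times to phases is a triangular local diffeomorphism, so the endpoint is also a submersion in the phases.

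The submersion theorem and compactness now give $\nu>0$ and a neighbourhood $\mathcal U$ of $z_*$ in $\mathcal Z^\circ$ such that $\mathsf P^{n_0}(z,\cdot)\ge\nu\,\mu|_{\mathcal U}$ on $\mathcal C_r\cap\mathcal Z$. By (13),
$$\mathsf P^{n_0+2K}(z,\cdot)\ge\tfrac12\nu\,\mu|_{\mathcal U}\qquad\text{for all }z\in\mathcal Z^\circ .$$
This is Doeblin's condition. It implies that $\mathsf P^n(z,\cdot)\to\mu$ in total variation, uniformly in $z\in\mathcal Z^\circ$ [11, Ch. 16].

*(a), arbitrary start.* Let $|f|\le1$ be continuous, write $\mu f=\int f\,d\mu$, and let $\varepsilon>0$. Take $r$ from (13), and take $n$ with $|\mathsf P^nf-\mu f|<\varepsilon$ on $\mathcal Z^\circ$. By continuity and compactness, the same inequality holds at all points of $\mathcal C_r$ where $\|h\|$ is sufficiently small. The sequence $h(z_\ell)$ is deterministic and tends to zero. With $N=n+2K$, we conclude that
$$|\mathsf P^Nf(z_\ell)-\mu f|\le3\varepsilon$$
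for all $\ell$ beyond a deterministic index. Taking expectations and letting $\varepsilon\to0$ proves the first limit.

Along each residue class modulo $N$, the variables $f(z_{\ell+N})-\mathsf P^Nf(z_\ell)$ are bounded martingale differences. Their averages tend to zero almost surely, which proves the second limit. Applying it to a countable dense set of functions shows that almost surely every point of the support $\mathcal Z$ is an accumulation point. There are no others, since $h(z_\ell)\to0$.

*(b).* Let $R$ be the direct sum of the blocks
$$\begin{bmatrix}1&i(\sigma_j-\sigma_j^{-1})\\0&1\end{bmatrix},\qquad j\le K/2,$$
together with a block $[1]$ if $K$ is odd. It has the singular values of $H$, so it is the triangular factor of a GMD, and $R\bar R=I$.

Whenever $R\bar R=I$, all $b_k$ are imaginary and every twist has $Y=\bar X$. By (8) and (12), twists therefore preserve both this identity and the matrix $E=QS^{\mathrm T}$. Make the flag regular by small twists, and start the algorithm there. Almost surely, every iterate has a representative with $Q=E\bar S$, and hence with
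$$H\mathbf s_1=E\bar{\mathbf s}_1 .$$
The solutions of this equation form a real subspace that contains no complex line, so its real dimension is at most $K$. Thus $[\mathbf s_1]$ stays in a closed set of dimension at most $K-1$. On $\mathcal Z^\circ$, however, $[\mathbf s_1]$ fills an open subset of $\mathcal Q$, of dimension $2K-3>K-1$. ∎

The limit law in (a) is the same for all three constructions and all initializations.

If there are at least three distinct singular values, then in case (a) the magnitudes of the feedback taps also fail to converge, almost surely. Indeed, on $\mathcal Z$ we have $\sum_{n>1}|R_{1n}|^2=\mathbf s_1^{\mathrm H}A^2\mathbf s_1-1$, and $\mathbf s_1$ ranges over all unit vectors with $\mathbf s_1^{\mathrm H}A\mathbf s_1=1$. This sum is not constant, because $1,t,t^2$ are linearly independent on the spectrum of $A$.

## V. Exact Results for $3\times3$ Channels

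For $K=3$, the divergence under $\phi\equiv\pi$ has an explicit description. Suppose the initial $R$ is real, as it is under SVD initialization. In suitable orthonormal coordinates, $A$ is then diagonal and all $S^{[\ell]}$ are real.

Assume $\sigma_2\ne\bar\sigma$. Order the diagonal entries $a_j$ of $A$ so that
$$\tfrac12(\log a_1,\log a_2,\log a_3)=\pm(t_1,\,t_2,\,-t_1-t_2),\qquad t_1,t_2>0.$$
On the real projective plane, use the coordinates $\xi_j=\sqrt{|a_j-1|/|a_3-1|}\;v_j/v_3$ for $j=1,2$. Let $\mathcal E$ be the ellipse
$$\frac{\xi_1^2}{p_1^2}+\frac{\xi_2^2}{p_2^2}=1,\qquad p_j=\frac{\sinh t_j}{\sinh(t_1+t_2)}<1.$$
A *Poncelet polygon* is a sequence of points on the unit circle whose successive chords are tangent to $\mathcal E$, with consecutive chords distinct.

**Proposition 4.** *Let $K=3$, $\sigma_2\ne\bar\sigma$ and $\phi\equiv\pi$, and let the initial $R$ be real. Then $[\mathbf s_1^{[\ell]}]$ is within $O(\rho^\ell)$ of the $\ell$th vertex of a fixed Poncelet polygon. Up to orientation, its rotation number is*
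$$\omega=\frac{\int_0^{\arccos p_1}w(\theta)\,d\theta}{\int_0^\pi w(\theta)\,d\theta},\qquad w(\theta)=\left(\frac{\cos^2\theta}{p_1^2}+\frac{\sin^2\theta}{p_2^2}-1\right)^{-1/2}.$$
*For almost every $(t_1,t_2)$, the number $\omega$ is irrational and the polygon is dense in the circle.*

*Proof.* On $\mathcal Z$,
$$0\ne\det(A-I)=\operatorname{tr}A-\operatorname{tr}A^{-1}=|R_{13}|^2-|R_{13}-b_1b_2|^2.$$
Hence every GMD is regular, and the iteration map $T$ is smooth near $\mathcal Z$.

A real flag consists of the projective point $[\mathbf s_1]$ and the projective line $\mathbf s_3^\perp$ through it. It lies in $\mathcal Z$ exactly when $\mathbf s_1^{\mathrm T}A\mathbf s_1=\mathbf s_3^{\mathrm T}A^{-1}\mathbf s_3=1$. In the coordinates $\xi$, these equations say that the point lies on the unit circle and the line is tangent to $\mathcal E$. The real part $\mathcal Z_{\mathbb R}$ of $\mathcal Z$ is therefore a pair of circles, one for each orientation.

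On $\mathcal Z_{\mathbb R}$, stage 1 keeps the line and, by Proposition 1, moves the point to the other end of the chord. Stage 2 keeps the point and replaces the line by the other tangent. Thus $T$ is the Poncelet map. It preserves the classical measure $w(\theta)\,d\theta$ [12], so it is a rotation of each circle in the corresponding arc length. The chord $\xi_1=p_1$ gives the formula for $\omega$.

Let $\hat z_\ell$ be a point of $\mathcal Z_{\mathbb R}$ nearest to $[S^{[\ell]}]$. Since $h$ is a submersion on the real flags along $\mathcal Z_{\mathbb R}$, Lemma 1 shows that their distance is $O(\rho^\ell)$. Consequently $\operatorname{dist}(\hat z_{\ell+1},T\hat z_\ell)=O(\rho^\ell)$. As $T$ is an isometry of $\mathcal Z_{\mathbb R}$ in this arc length, $T^{-\ell}\hat z_\ell$ converges with error $O(\rho^\ell)$. The orbit of its limit is the required polygon.

Finally, $\omega$ is real-analytic in $(t_1,t_2)$. For $t_1=t_2=t$ it equals $\pi^{-1}\arccos\big(1/(2\cosh t)\big)$, so it is not constant. Each of its rational level sets is therefore null. ∎

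As an example, take $H=\mathrm{diag}\{8,1,1\}$ with $Q^{[0]}=S^{[0]}=I$. The diagonal of $R$ tends to $(2,2,2)$ under every phase rule. With $\phi\equiv0$, all three factors converge, because every GMD is regular and so (6) eventually holds. With $\phi\equiv\pi$, we have $p_1=p_2=2/5$, and
$$\mathbf s_1^{[\ell]}=\pm\frac1{\sqrt{21}}\begin{bmatrix}1\\\sqrt{20}\cos(\theta_0+\ell\vartheta)\\\sqrt{20}\sin(\theta_0+\ell\vartheta)\end{bmatrix}+O(\rho^\ell),\qquad|\vartheta|=2\arccos\tfrac25\approx132.8^\circ .$$
The angle $\vartheta$ is an irrational multiple of $\pi$, since $2\cos(\vartheta/2)=4/5$ is not an algebraic integer. The first beam direction therefore accumulates on an entire circle.

## VI. Conclusion

The convergence of the IGMD factors depends on a phase that does not affect the diagonal. For singular values that are not all equal, every constant nonzero phase makes the precoder diverge, while the guarded zero-phase rule makes all factors converge geometrically without a $K$th root. For $K\ge3$, independent uniform phases sample the whole set of GMDs, up to column phases and from every initialization, exactly when the singular values are not reciprocally paired. We have not determined whether the guard can be omitted for every channel, in particular under SVD initialization with $K\ge4$.
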